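\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\RR}{\mathbb R}
\DeclareMathOperator{\Split}{split}
\newcommand{\Max}{\mathrm{max}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\title{Ordinal universality of Markovian equilibria\\ in three-person deterministic graphical games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a three-person deterministic graphical game with strict preferences that has no Nash equilibrium in pure stationary strategies, but has one in independently mixed stationary strategies for \emph{every} payoff function representing these preferences, under both the Markovian and the a priori evaluation. This answers both parts of a question of Boros, Gurvich, Milani\v{c}, Oudalov, and Vi\v{c}i\v{c}.

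For the Markovian evaluation we prove a universality theorem. Fix three strict orders on a finite set of at least two terminals, and any semialgebraic correspondence, defined over the integers, from the normalized payoffs representing these orders to a cube $[0,1]^m$. With eleven more terminals one can build a three-person game with strict preferences and without pure stationary equilibria in which, for every representing payoff function, the equilibrium probabilities of $m$ marked moves are exactly those prescribed by the correspondence. As a consequence, it is $\forall\exists\RR$-complete to decide whether a three-person game has a Markovian equilibrium for all payoffs representing given preferences.
\end{abstract}

\section{Introduction}

Nash's theorem \cite{Nas51} guarantees an equilibrium once the players may randomize. The price is that mixed equilibria depend on the numerical payoffs, while pure ones depend only on how the outcomes are ranked. We study this dependence for \emph{deterministic graphical multi-person (DGMP) games}, the $n$-person version of the games of Washburn \cite{Was90}. The players move a token along a finite digraph, there are no chance moves, and the outcome is either the terminal reached or the single outcome $c$ that stands for all infinite plays. All strategies in this paper are stationary. Definitions are given in Section~\ref{s:def}.

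A Nash equilibrium (NE) in pure strategies exists if the digraph is acyclic, by backward induction, and also if there are two players \cite{BG03}. Gurvich and Oudalov \cite{GO14} found a four-person game without one, and Boros, Gurvich, Milani\v{c}, Oudalov, and Vi\v{c}i\v{c} \cite{BGMOV} found a three-person game. The latter authors also considered independently mixed strategies, which randomize separately at each position. Such strategies have two evaluations: in the \emph{Markovian} one a move is drawn at every visit, and in the \emph{a priori} one it is drawn once and for all \cite{BGY13,GN21}. Their game has no NE under either evaluation if the payoffs are suitably chosen. They asked whether this is a general law \cite[Section 6.3]{BGMOV}:

\begin{itemize}
\item[($Q$):] If a DGMP game has no pure NE, can its payoffs always be changed, keeping all preferences, so that it has no NE in independently mixed strategies either?
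\end{itemize}

The question was posed for both evaluations. As noted there, a positive answer for the a priori evaluation would imply that a pure NE exists whenever each player controls a single position. This consequence has since been proved by Boros, Gurvich, and Makino \cite{BGM25}.

In this paper we answer ($Q$) in the negative for both evaluations at once, by a game with three players, strict preferences, and 29 positions (Proposition~\ref{p:pure} and Theorem~\ref{t:example}). This raises a broader question:

\begin{itemize}
\item[($Q'$):] When the digraph and the preferences are fixed, in what ways can the equilibria depend on the numerical payoffs?
\end{itemize}

Our main result, Theorem~\ref{t:main}, concerns ($Q'$) for the Markovian evaluation. The dependence is always semialgebraic, and it is invariant under a positive affine change of each player's payoffs. We show that, once eleven auxiliary terminals are allowed and only marked moves are observed, there is no other restriction. This holds already for three players with strict preferences and no pure NE. The payoffs of the auxiliary terminals and of $c$ are arbitrary, subject only to their order.

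In particular, the payoffs that admit an NE can form any semialgebraic set. The Markovian theorem of \cite{BGMOV} and the negative answer to ($Q$) correspond to the two extremes, the empty set and the full set. It also follows that one digraph with one preference profile reproduces the equilibria of all normal form games of a given size, and that deciding whether an NE exists for all representing payoffs is $\forall\exists\RR$-complete. By \cite{BG03}, three players cannot be replaced by two in Theorem~\ref{t:main} or in the answer to ($Q$).

\medskip
Universality theorems for normal form games are due to Datta \cite{Dat03}, Levy \cite{Lev16}, and Vigeral and Viossat \cite{VV16}. For games with perfect information the closest work is that of Hansen and S{\o}lvsten \cite{HS20}. Building on \cite{UW11}, they proved that the existence of a stationary NE in a deterministic game with given payoffs is $\exists\RR$-complete; their deterministic construction has 13 players. All these constructions prescribe the numerical payoffs. Here only strict rankings may be prescribed, and the game must work for all numbers consistent with them. In particular, ties between outcomes cannot be used to make a player willing to randomize. That randomization can be necessary for stationary \emph{subgame perfect} equilibria with win-lose objectives was shown in \cite{AMS26}.

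We borrow three ideas. As in \cite{HS20}, the game of \cite{BGMOV} serves as an option that a player has but cannot use in equilibrium. The source of our randomization is a four-point configuration from the theory of separate convexity; see Aumann and Hart \cite{AH86} and Tartar \cite{Tar93}. Arithmetic is encoded by collinearity, in the manner of von Staudt and Mn\"ev \cite{Mne88}.

\medskip
Section~\ref{s:def} fixes the notation, and Section~\ref{s:example} describes the main example. Section~\ref{s:mixed} states Theorems~\ref{t:example} and~\ref{t:main} and their consequences; the longer proofs are in the appendices. Section~\ref{s:versus} shows that a weak form of ($Q$) holds for the a priori evaluation but not for the Markovian one. Section~\ref{s:open} lists some open questions.

\section{Basic definitions}\label{s:def}

A \emph{game structure} consists of a finite digraph $G=(V,E)$, a partition $V=V_1\cup\dots\cup V_n\cup V_T$, and an initial position $v_0$. Vertices are called \emph{positions} and arcs are called \emph{moves}. Player $i$ controls the positions of $V_i$, and the \emph{terminals} $V_T$ are the positions without moves. The set of \emph{outcomes} is $A=V_T\cup\{c\}$.

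An \emph{ordinal game} is a game structure together with a strict linear order $<_i$ on $A$ for each player $i$; larger outcomes are better. A payoff function $u=(u_1,\dots,u_n):A\to\RR^n$ is \emph{representing} if $u_i(a)<u_i(b)$ exactly when $a<_i b$.

A \emph{pure strategy} of player $i$ selects a move at each position of $V_i$. A profile of pure strategies determines a play from every position. Its outcome is the terminal where it ends, or $c$ if it is infinite. The profile is a \emph{pure NE} if no player can obtain a better outcome from $v_0$ by switching to another pure strategy.

An \emph{independently mixed strategy} of player $i$ selects a probability distribution on the moves at each position of $V_i$. A profile $s$ of such strategies assigns a probability $s(v,v')$ to every move. Under the \emph{Markovian evaluation} the play is the Markov chain with these transition probabilities. Under the \emph{a priori evaluation} one move is drawn at each position, independently, and the resulting pure profile is played. Given $u$, we call $s$ a \emph{Markovian NE}, respectively an \emph{a priori NE}, if no player can increase his or her expected payoff from $v_0$ by switching to another independently mixed strategy. An \emph{NE from $v$} is defined in the same way with $v$ in place of $v_0$.

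We write $\phi(v)=\phi(s,v)\in\RR^n$ for the vector of expected Markovian payoffs when the play starts at $v$. Thus $\phi=u$ on $V_T$, and
\begin{equation}\label{e:harm}
\phi(v)=\sum_{v'} s(v,v')\,\phi(v')\qquad (v\notin V_T).
\end{equation}
A position is \emph{reached} if some path from $v_0$ to it uses only moves of positive probability.

A set is \emph{semialgebraic} if it is defined by a finite Boolean combination of polynomial equations and inequalities. Throughout, the coefficients are integers.

\section{Main example}\label{s:example}

All our games are assembled from two parts. We write $v\to x,y$ if the moves from $v$ lead to $x$ and $y$.

\medskip\noindent\textbf{Traps.}
Let $\{i,j,k\}=\{1,2,3\}$. An \emph{$(i,j,k)$-trap} is a copy of the digraph of \cite{BGMOV}. It has terminals $t_1,t_2,t_3$, positions $p_1\in V_i$, $p_2,p_3\in V_j$, $p_4\in V_k$, and moves
\[
p_1\to p_2,p_4;\qquad p_2\to t_1,p_3;\qquad p_3\to t_2,p_4;\qquad p_4\to t_3,p_3 .
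\]
It can be entered only at $p_1$. The preferences must satisfy
\begin{equation}\label{e:trap}
t_3<_i t_1<_i t_2<_i c,\qquad c<_j t_2<_j t_1<_j t_3,\qquad t_2<_k t_3<_k t_1<_k c .
\end{equation}
The next lemma is essentially \cite[Theorem 1]{BGMOV}. We include a short proof.

\begin{lemma}\label{l:trap}
For every representing payoff function and every profile $s$, some player can increase his or her Markovian payoff from $p_1$ by switching to a pure strategy in the trap.
\end{lemma}

\begin{proof}
Suppose not. Put $\alpha=s(p_1,p_2)$, $\beta=s(p_2,p_3)$, $\gamma=s(p_3,p_4)$, and $\delta=s(p_4,p_3)$.

Let $\delta<1$. By choosing $\beta=\gamma=1$, player $j$ obtains the outcome $t_3$, the best in the trap for $j$, almost surely. Hence $s$ itself gives $t_3$ almost surely. This outcome is the worst in the trap for $i$, so the play from $p_2$ must also end in $t_3$ almost surely, that is, $\beta=\gamma=1$. Now $k$ obtains $c$ by choosing $\delta=1$, a contradiction.

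Let $\delta=1$. Then $t_3$ is impossible and $t_1$ has probability at most $\alpha$. By choosing $\beta=\gamma=0$, player $j$ obtains $t_1$ with probability $\alpha$ and $t_2$ otherwise, so $s$ must give this same distribution. By moving to $p_4$, player $i$ obtains $t_2$ or $c$. Hence $\alpha=0$ and the outcome is $t_2$. Now $k$ obtains $t_3$ by choosing $\delta=0$, a contradiction.
\end{proof}

\noindent\textbf{Wheels.}
A \emph{wheel} has terminals $e_1,\dots,e_4$, positions $q_1,q_3\in V_1$ and $q_2,q_4\in V_2$, and moves $q_k\to e_k,q_{k+1}$, where $q_5=q_1$. The preferences must satisfy
\begin{equation}\label{e:wheel}
e_4<_1e_3<_1e_1<_1e_2,\qquad e_3<_2e_2<_2e_4<_2e_1 .
\end{equation}
An \emph{entrance} to a wheel consists of positions $r\in V_2$ and $r',r''\in V_1$ with moves
\[
r\to r',r'';\qquad r'\to q_1,q_2;\qquad r''\to q_3,q_4 .
\]
We name an entrance by its first position $r$. A wheel may have several entrances.

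\medskip\noindent\textbf{The game $\Gamma$.}
Take a wheel with an entrance $r$, a $(2,1,3)$-trap $T$, a $(1,2,3)$-trap $T'$, and a terminal $d$. Add the initial position $v_0\in V_2$ and positions $v_1,v_2\in V_3$, with moves
\[
v_0\to T,v_1,v_2;\qquad v_1\to d,v_2;\qquad v_2\to T',r .
\]
The preferences are listed below. The name of a trap stands for its three terminals, ordered as in \eqref{e:trap}.
\[
\begin{array}{ll}
\text{Player 1:}& T'<e_4<e_3<c<e_1<e_2<d<T,\\
\text{Player 2:}& e_3<e_2<T<c<d<e_4<e_1<T',\\
\text{Player 3:}& e_1<e_4<T'<d<e_2<e_3<T<c.
\end{array}
\]
These orders satisfy \eqref{e:wheel}, and they satisfy \eqref{e:trap} for both traps. The game has 11 terminals, 18 other positions, and three cycles.

\begin{proposition}\label{p:pure}
The game $\Gamma$ has no pure NE.
\end{proposition}

\begin{proof}
Consider a pure profile. If its play enters a trap, Lemma~\ref{l:trap} gives an improvement.

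Suppose that the play passes through $r$, and hence through $v_2$. If the outcome is $e_2$ or $e_3$, player 2 improves by moving from $v_0$ to $T$. If it is $e_1$ or $e_4$, player 3 improves by moving from $v_2$ to $T'$. If it is $c$, player 1 improves by moving from $q_1$ to $e_1$.

The only remaining play is $v_0,v_1,d$. Let $a$ be the outcome of the same profile from $v_2$. If $a\in\{e_2,e_3,c\}$, player 3 improves by moving from $v_1$ to $v_2$. Otherwise $a$ is $e_1$, $e_4$, or a terminal of $T'$, and player 2 improves by moving from $v_0$ to $v_2$.
\end{proof}

\section{Equilibria in independently mixed strategies}\label{s:mixed}

Together with Proposition~\ref{p:pure}, the following theorem answers ($Q$).

\begin{theorem}\label{t:example}
For every representing payoff function, the game $\Gamma$ has a Markovian NE and an a priori NE.
\end{theorem}

The proof is in Appendix~B.

\medskip
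We turn to ($Q'$). Let $B$ be a finite set with $|B|\ge2$, equipped with three strict linear orders. Let $U(B)$ be the set of functions $w:B\to[0,1]^3$ that represent these orders and satisfy $\min_B w_i=0$ and $\max_B w_i=1$ for each $i$. Suppose that $u$ represents an extension of the orders to a larger set. After a positive affine change of each $u_i$, its restriction to $B$ becomes a uniquely determined element $\hat u\in U(B)$.

\begin{theorem}[Ordinal universality]\label{t:main}
Let $m\ge0$ and let $S\subseteq U(B)\times[0,1]^m$ be semialgebraic. There is a three-person ordinal game $\Gamma_S$ with marked moves $\mu_1,\dots,\mu_m$ that has the following properties.
\begin{enumerate}
\item[(i)] Its terminals are the elements of $B$ and eleven others. Its preferences extend the given orders on $B$ and do not depend on $m$ or $S$.
\item[(ii)] It has no pure NE.
\item[(iii)] For every representing payoff function $u$,
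\[
\bigl\{(s(\mu_1),\dots,s(\mu_m)) : s\text{ is a Markovian NE for }u\bigr\}
=\bigl\{\pi\in[0,1]^m : (\hat u,\pi)\in S\bigr\}.
\]
\end{enumerate}
In particular, if $m=0$, then a Markovian NE exists for $u$ if and only if $\hat u\in S$.
\end{theorem}

The proof is in Appendix~C.

\begin{remark}
The set $S$ need not be closed or open. For instance, if $B=\{b_1<_1b_2<_1b_3\}$, one game has a Markovian NE exactly when
\[
u_1(b_3)-u_1(b_1)=\sqrt[3]{2}\,\bigl(u_1(b_2)-u_1(b_1)\bigr),
\]
and another has one exactly when this equation fails. On the other hand, semialgebraicity is necessary. In every game the pairs $(u,s)$ with $s$ a Markovian NE form a semialgebraic set (see Appendix~D), and projections of such sets are semialgebraic.
\end{remark}

To apply the theorem we read unrestricted real numbers from ordered payoffs. Let $B=\{b_0,\dots,b_{2N+1}\}$, ranked by index by all three players. For $w\in U(B)$ put
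\begin{equation}\label{e:read}
\Delta_j=w_1(b_{j+1})-w_1(b_j)\quad(0\le j\le 2N),\qquad
\rho_j(w)=\frac{\Delta_{2j-1}-\Delta_{2j}}{\Delta_0}\quad(1\le j\le N).
\end{equation}
The $\Delta_j$ are arbitrary positive numbers with sum 1, so $\rho$ maps $U(B)$ onto $\RR^N$.

\begin{corollary}\label{c:normal}
For all $n,k\ge1$ there is a single three-person ordinal game with $nk$ marked moves that has the following property. For every $n$-person normal form game $H$ with $k$ strategies per player, there is a representing payoff function whose Markovian NE, restricted to the marked moves, are exactly the mixed Nash equilibria of $H$.
\end{corollary}

\begin{proof}
Take $N=nk^n$ and regard $\rho(w)$ as a payoff table. The pairs $(w,\pi)$ such that $\pi$ is a mixed Nash equilibrium of $\rho(w)$ form a semialgebraic set. Apply Theorem~\ref{t:main}.
\end{proof}

Recall that $\forall\exists\RR$ is the class of problems that reduce in polynomial time to deciding sentences $\forall x\,\exists y\,F(x,y)$ over the reals, where $x,y$ are tuples and $F$ is quantifier-free \cite{SS22}.

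\begin{corollary}\label{c:complexity}
It is $\forall\exists\RR$-complete to decide whether a three-person ordinal game has a Markovian NE for every representing payoff function. Hardness holds already for games without a pure NE.
\end{corollary}

The proof is in Appendix~D.

\section{A priori versus Markovian evaluation}\label{s:versus}

Question ($Q$) asks for one payoff function that rules out all profiles. A weaker form allows the payoff function to depend on the profile. This form separates the two evaluations.

\begin{theorem}\label{t:versus}
\begin{enumerate}
\item[(i)] If an $n$-person ordinal game (with strict preferences) has a profile that is an a priori NE for all representing payoff functions, then it has a pure NE.
\item[(ii)] There is a three-person ordinal game that has no pure NE but has a profile that is a Markovian NE for all representing payoff functions.
\end{enumerate}
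\end{theorem}

\begin{proof}
(i) Let $s$ be such a profile. For a move $e$ of positive probability from $v\in V_i$, let $s_e$ be obtained from $s$ by choosing $e$ at $v$ with probability 1. The outcome distribution of $s$ is the average of those of the $s_e$, with weights $s(e)$. No $s_e$ is better for $i$ than $s$, so all are equally good. This holds for an open set of functions $u_i$. Hence $s_e$ and $s$ have the same outcome distribution.

Call a pure profile \emph{supported} if all its moves have positive probability under $s$. We claim that all supported profiles have the same outcome. This is clear if all of them give $c$. Otherwise fix a supported play $P$ from $v_0$ to a terminal $a$. Let $Z$ be the set of positions from which every supported profile leads to $a$, and suppose that $v_0\notin Z$. Let $v$ be the last position of $P$ outside $Z$, and let $e$ be the move of $P$ from $v$.

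Under $s_e$, every play that visits $v$ ends in $a$. The choice at $v$ affects neither the event that $v$ is visited nor the plays that avoid $v$. Since $a$ has the same probability under $s$ and $s_e$, every supported play from $v_0$ that visits $v$ ends in $a$. On the other hand, take a supported profile that does not lead from $v$ to $a$, and change it to follow $P$ from $v_0$ to $v$. After visiting $v$, its play either proceeds as before or meets an earlier position of $P$ and cycles. In neither case does it end in $a$. This contradiction proves the claim.

Let $\sigma$ be a supported profile, and let $a$ now denote the common outcome. Suppose that some player $i$ can improve on $\sigma$. The same deviation from $s$ gives an outcome better than $a$ with positive probability. Add a large constant to the payoffs of $i$ at all outcomes better than $a$. The payoff function remains representing and the deviation becomes profitable, a contradiction. Hence $\sigma$ is a pure NE.

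\smallskip
(ii) Take a $(1,3,2)$-trap $T$, terminals $b,d$, and positions $v_0,v'\in V_1$, $v_1,v''\in V_2$, $v\in V_3$, with moves
\[
v_0\to v,v_1;\qquad v_1\to v,d;\qquad v\to v',v'',T;\qquad v'\to v,b;\qquad v''\to v,b .
\]
Players 1 and 2 rank $b<d<T<c$, and player 3 ranks $c<b<d<T$.

The play of a pure NE cannot enter $T$, by Lemma~\ref{l:trap}. If it visits $v$, the outcome is therefore $b$ or $c$, and player 3 improves by entering $T$ and choosing $t_2$ at $p_3$. So the play is $v_0,v_1,d$. If the move selected at $v$ leads to $T$ or $v'$, player 1 improves by moving to $v$ from both $v_0$ and $v'$. If it leads to $v''$, player 2 improves by moving to $v$ from both $v_1$ and $v''$. Thus there is no pure NE.

Now let the play be $v_0,v_1,d$, let $v'$ and $v''$ have probability $1/2$ each at $v$, and let both of them select $b$. Player 3 cannot affect the outcome. Any deviation of player 1 or 2 leads almost surely to $d$ or $b$. This profile is a Markovian NE for all representing payoff functions.
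\end{proof}

By part (i), the a priori equilibria in Theorem~\ref{t:example} must vary with the payoffs.

\section{Open ends}\label{s:open}

\subsection{The a priori evaluation}

Theorem~\ref{t:main} is proved only for the Markovian evaluation. Which sets of payoffs can be those admitting an a priori NE? Theorem~\ref{t:example} shows that the full set occurs for a game without a pure NE. We do not know whether the empty set occurs; the a priori theorem of \cite{BGMOV} assumes numerical inequalities in addition to the preferences.

\subsection{The case when $c$ is the worst outcome}

In all our games some player prefers $c$ to some terminal. Does Theorem~\ref{t:main} remain true, possibly with more players and terminals, if everybody must rank $c$ last?

\appendix

\section*{Appendix A: Markovian payoffs}

Fix a profile $s$ and a player $i$. Make the terminals absorbing, and let the reward per step be $u_i(a)$ at a terminal $a$ and $u_i(c)$ elsewhere. The limiting average reward of a play is then the payoff of its outcome. So, against the strategies of the others, player $i$ faces a finite Markov decision process with average reward.

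In such a process some pure stationary strategy is optimal from all positions simultaneously, even among history-dependent strategies \cite{Bla62}, \cite[Chapter 9]{Put94}. In particular, every pure NE is a Markovian NE. Denote the optimal value at $v$ by $\psi_i(v)$.

\begin{lemma}\label{l:local}
Let $s$ be a Markovian NE and let $v$ be reached. Then $s$ is a Markovian NE from $v$. If $v\in V_i$, then $\phi_i(v')\le\phi_i(v)$ for every move $(v,v')$, with equality if $s(v,v')>0$.
\end{lemma}

\begin{proof}
Consider any player $i$. He or she may play arbitrarily for one step and optimally afterwards. Hence $\psi_i(x)\ge\sum_y s(x,y)\psi_i(y)$ at every non-terminal $x$, and $\psi_i(x)\ge\psi_i(y)$ for every move $(x,y)$ with $x\in V_i$. By \eqref{e:harm}, the non-negative function $\psi_i-\phi_i$ also satisfies the first inequality. It vanishes at $v_0$, and therefore at every reached position. This proves the first assertion. If $v\in V_i$, then $\phi_i(v')\le\psi_i(v')\le\psi_i(v)=\phi_i(v)$, and the case of equality follows from \eqref{e:harm}.
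\end{proof}

\begin{lemma}\label{l:verify}
Suppose that under $s$ the Markovian play from $v$ terminates almost surely. Let $f:V\to\RR$ satisfy $f\ge u_i$ at the terminals, and $f(x)\ge\sum_y s(x,y)f(y)$ at the other positions, that this play can visit. Then $\phi_i(s,v)\le f(v)$. If the hypotheses hold with equality, so does the conclusion.
\end{lemma}

\begin{proof}
The expected value of $f$ after $k$ steps is non-increasing in $k$, and it is constant in the case of equality. It converges to the expected value of $f$ at the final terminal.
\end{proof}

The next lemma produces indifference out of strict preferences, whatever the payoffs are. Given a wheel and a representing $u$, put
\[
l_1=u_1(e_3),\qquad h_1=u_1(e_1),\qquad l_2=u_2(e_2),\qquad h_2=u_2(e_4).
\]

\begin{lemma}\label{l:wheel}
There are probabilities $s(q_k,e_k)\in(0,1)$, depending only on $u$, with the following property. For every entrance $r$ and every $(y_1,y_2)\in[l_1,h_1]\times[l_2,h_2]$, the probabilities in the entrance can be chosen so that $(\phi_1(r),\phi_2(r))=(y_1,y_2)$. Moreover, at each position of the wheel and of the entrance, both successors have the same Markovian payoff for the controlling player.
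\end{lemma}

\begin{proof}
Put $Y(e_k)=(u_1(e_k),u_2(e_k))$ and
\[
Y(q_1)=(h_1,h_2),\quad Y(q_2)=(h_1,l_2),\quad Y(q_3)=(l_1,l_2),\quad Y(q_4)=(l_1,h_2).
\]
The three points $Y(e_k)$, $Y(q_k)$, $Y(q_{k+1})$ agree in the coordinate of the player who controls $q_k$. By \eqref{e:wheel}, their other coordinates satisfy, for $k=1,2,3,4$ respectively,
\[
u_2(e_1)>h_2>l_2,\qquad u_1(e_2)>h_1>l_1,\qquad u_2(e_3)<l_2<h_2,\qquad u_1(e_4)<l_1<h_1 .
\]
So $Y(q_k)$ is a convex combination of $Y(e_k)$ and $Y(q_{k+1})$ with positive weights. Take these weights as the probabilities at $q_k$.

Next put $Y(r')=(h_1,y_2)$, $Y(r'')=(l_1,y_2)$, and $Y(r)=(y_1,y_2)$. Each of these points is a convex combination of the points of the two successors, and it agrees with them in the coordinate of the controlling player. Again take the weights as probabilities. The play terminates almost surely, so $Y=(\phi_1,\phi_2)$ by Lemma~\ref{l:verify}.
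\end{proof}

\section*{Appendix B: Proof of Theorem~\ref{t:example}}

Fix a representing $u$ and one of the two evaluations. The preferences of $\Gamma$ give $l_1<u_1(c)<h_1$ and $l_2<u_2(c)<h_2$. In the wheel and its entrance, use the probabilities of Lemma~\ref{l:wheel} for the point $(y_1,y_2)=(u_1(c),u_2(c))$.

For example, if $(u_1,u_2)$ takes the values $(1,3)$, $(3,-1)$, $(-1,-3)$, $(-3,1)$, $(0,0)$ at $e_1,e_2,e_3,e_4,c$, then all these probabilities equal $1/2$.

\begin{claim}\label{cl:c}
Let $i\in\{1,2\}$, and let the other of these two players use the above probabilities. Then every independently mixed strategy of $i$ gives $i$ the expected payoff $u_i(c)$ from $r$, under both evaluations.
\end{claim}

\begin{proof}
Let $\kappa$ be the product of the probabilities of the four moves $(q_k,q_{k+1})$ in the resulting profile. The other player leaves the wheel with positive probability, so $\kappa<1$ and the Markovian play terminates almost surely. The function $Y_i$ from the proof of Lemma~\ref{l:wheel} does not change along the moves of $i$. Hence Lemma~\ref{l:verify} applies with equality, and the Markovian payoff is $Y_i(r)=u_i(c)$.

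Wherever the wheel is entered, the a priori probability of $e_k$ is the probability of leaving at $q_k$ during the first round, and that of $c$ is $\kappa$. The Markovian probability of $e_k$ is its a priori probability multiplied by $1+\kappa+\kappa^2+\dots=1/(1-\kappa)$. Thus the a priori payoff equals $(1-\kappa)$ times the Markovian payoff plus $\kappa\,u_i(c)$, which is again $u_i(c)$.
\end{proof}

Let $L$ be the expected payoff of player 3 from $r$ under the chosen evaluation. It does not depend on the strategy of player 3. Complete the profile as follows. Select the moves $(v_0,v_1)$ and $(v_2,r)$. At $v_1$ select $d$ if $u_3(d)\ge L$, and $v_2$ otherwise. In both traps select the terminal moves at $p_2,p_3,p_4$ and either move at $p_1$. The positions $v_0,v_1,v_2$ lie on no cycle, so under both evaluations the choices made there are independent of all later choices.

A deviation of player 1 matters only if the play passes through $r$. By Claim~\ref{cl:c} it does not change the payoff of player 1.

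Player 2 receives $u_2(d)$ or $u_2(c)$, and $u_2(d)>u_2(c)$. By Claim~\ref{cl:c}, the move $(v_0,v_1)$ yields this same amount whatever player 2 does later, and the move $(v_0,v_2)$ yields $u_2(c)$. The move to $T$ yields at most $u_2(c)$.

Player 3 receives $\max\{u_3(d),L\}$. The only further option of player 3 is to enter $T'$. There player 2 selects a terminal at $p_3$, so the play ends in a terminal of $T'$, which player 3 ranks below $d$.

Hence the profile is an NE. \qed

\section*{Appendix C: Proof of Theorem~\ref{t:main}}

We first describe $S$ by a system of geometric constraints on points of $\RR^3$. We then build a game in whose equilibria the payoff vectors $\phi(v)$ obey exactly these constraints.

\subsection*{C.1 Circuits}

A \emph{circuit} is a finite sequence of \emph{nodes}. It starts with the elements of $B$. Each further node is either \emph{free} or a \emph{gate}. A gate has the form $\Max_i(x,y)$ with $i\in\{1,2,3\}$, or $\Split(x,y)$, where $x$ and $y$ are distinct earlier nodes.

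A \emph{solution for $w\in U(B)$} assigns a point $\Phi(v)\in\RR^3$ to each node $v$, subject to the following conditions. Here $[X,Y]$ denotes the segment with ends $X$ and $Y$.
\begin{itemize}
\item If $b\in B$, then $\Phi(b)=w(b)$.
\item If $v=\Max_i(x,y)$, then $\Phi(v)\in[\Phi(x),\Phi(y)]$ and $\Phi_i(v)=\max\{\Phi_i(x),\Phi_i(y)\}$.
\item If $v=\Split(x,y)$, then $\Phi(v)=\lambda\Phi(x)+(1-\lambda)\Phi(y)$ for some $0<\lambda<1$, and
\begin{equation}\label{e:split}
\Phi_1(x)\ge\Phi_1(y),\qquad \Phi_2(x)\le\Phi_2(y),\qquad \Phi_3(x)=\Phi_3(y).
\end{equation}
\end{itemize}

\begin{lemma}\label{l:circuit}
There is a circuit with at least one gate, with nodes $o,o'$, and with $m$ marked gates $a_1,\dots,a_m$ of the form $\Max_3(o',o)$, such that the following holds for every $w\in U(B)$.
\begin{enumerate}
\item[(a)] Every solution for $w$ satisfies $\Phi(o)=(0,0,0)$, $\Phi(o')=(1,1,0)$, and $(w,\Phi_1(a_1),\dots,\Phi_1(a_m))\in S$.
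\item[(b)] If $(w,\pi)\in S$, then there is a solution for $w$ with all points in $[0,1]^3$ and with $\Phi_1(a_k)=\pi_k$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: geometry.} Each of the following relations can be imposed by adding gates. In each case a solution extends to the new gates if and only if the relation holds, and the new points lie in the cube if the old ones do.
\begin{itemize}
\item[(R1)] $\Phi(x)=\Phi(y)$. Add $\Split(x,y)$ and $\Split(y,x)$.
\item[(R2)] $\Phi_i(x)\ge\Phi_i(y)$. Add $\Max_i(x,y)$ and equate it to $x$ by (R1). Doing this twice imposes $\Phi_i(x)=\Phi_i(y)$.
\item[(R3)] $\Phi(z)\in[\Phi(x),\Phi(y)]$, provided that $\Phi_i(x)=\Phi_i(y)$ is already forced for some $i$. Add $\Max_i(x,y)$ and equate it to $z$ by (R1).
\end{itemize}
By (R2) we can create a new free node whose three coordinates are copied from the respective coordinates of any three earlier nodes. The worst and the best elements of $B$ for player $i$ supply the constants 0 and 1 in coordinate $i$. Thus we can create nodes at the vertices of the cube, including $o$ and $o'$. Each point displayed below is carried by a new free node created in this way.

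A \emph{variable} is a free node forced to have a point of the form $(\xi,\xi,\xi)$ with $0\le\xi\le1$. To make a free node with point $(\xi_1,\xi_2,\xi_3)$ a variable, impose by (R3)
\[
(\xi_1,\xi_2,0)\in[(0,0,0),(1,1,0)],\qquad (\xi_1,0,\xi_3)\in[(0,0,0),(1,0,1)].
\]
By (R2), a variable can be equated to any coordinate of any node. In particular it can be equated to $0$, to $1$, to $w_i(b)$, or to another variable. For variables $\xi,\eta,\zeta$ we have
\begin{align*}
\xi+\eta=\zeta &\iff (\xi,\eta,0)\in[(\zeta,0,0),(0,\zeta,0)],\\
\xi\eta=\zeta &\iff (\zeta,\eta,0)\in[(0,0,0),(\xi,1,0)],
\end{align*}
and both relations can be imposed by (R3). To impose $0<\xi<1$, equate $\xi$ to the first coordinate of a new gate $\Split(x,y)$, where $\Phi(x)=(1,0,0)$ and $\Phi(y)=(0,1,0)$.

\smallskip
\emph{Step 2: algebra.} Write $S$ as a finite union of sets $\{F_k=0,\ G_{k1}>0,\ G_{k2}>0,\dots\}$, where $F_k$ and $G_{kl}$ are integer polynomials in $(w,\pi)$. Choose an integer $M$ that exceeds all $|G_{kl}|$ on the unit cube, and put
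\[
P(w,\pi,\eta)=\prod_k\Bigl(F_k^2+\sum_l (G_{kl}-M\eta_{kl})^2\Bigr).
\]
For $(w,\pi)\in U(B)\times[0,1]^m$ we then have
\begin{equation}\label{e:P}
(w,\pi)\in S\iff P(w,\pi,\eta)=0\text{ for some $\eta$ with all coordinates in }(0,1).
\end{equation}
Introduce variables for the coordinates of $w$, $\pi$, and $\eta$. Equate those of $w$ to the numbers $w_i(b)$, and restrict those of $\eta$ to $(0,1)$. Equate $\pi_k$ to the first coordinate of a new gate $a_k=\Max_3(o',o)$; this coordinate can be any number in $[0,1]$.

It remains to impose $P=0$. Write $P=P^+-P^-$, where both polynomials have non-negative integer coefficients, and let $2^K$ exceed the sum of all these coefficients. The equation $\xi+\xi=1$ gives the constant $1/2$. Products give its powers, and sums of these powers give the coefficients of $2^{-K}P^\pm$. Further products and sums give the terms of $2^{-K}P^\pm$ and their partial sums. All these quantities lie in $[0,1]$, so they can be held in variables. Finally, equate $2^{-K}P^+$ to $2^{-K}P^-$. Now (a) and (b) follow from \eqref{e:P}.
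\end{proof}

\subsection*{C.2 The game $\Gamma_S$}

Take a $(1,3,2)$-trap $T$, a \emph{low} wheel with terminals $E^-=\{e_1^-,\dots,e_4^-\}$, and a \emph{high} wheel with terminals $E^+=\{e_1^+,\dots,e_4^+\}$. These are the eleven auxiliary terminals. The preferences are
\[
\begin{array}{ll}
\text{Player 1:}& T<e_4^\pm<e_3^\pm<B<e_1^\pm<e_2^\pm<c,\\
\text{Player 2:}& T<e_3^\pm<e_2^\pm<B<e_4^\pm<e_1^\pm<c,\\
\text{Player 3:}& c<E^-<T<B<E^+.
\end{array}
\]
Here $B$ carries the given orders and $T$ is ordered by \eqref{e:trap}. Inside the remaining blocks fix arbitrary strict orders. Conditions \eqref{e:trap} and \eqref{e:wheel} hold, and so does property (i).

An NE says nothing about positions that are not reached. We therefore enlarge the circuit of Lemma~\ref{l:circuit} in a way that will force the play to reach all of its gates $g_1,\dots,g_R$. Add a free node $z_0$. Then, for $k=1,\dots,R$, add a free node $f_k$, a node $\ell_k$ of a new kind, called \emph{low}, and the gates
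\[
x_k=\Max_1(g_k,\ell_k),\qquad y_k=\Split(f_k,x_k),\qquad z_k=\Split(y_k,z_{k-1}).
\]
Now turn the nodes into positions.
\begin{itemize}
\item An element of $B$ is a terminal.
\item A low node is a new entrance to the low wheel.
\item A free node is a position of player 1 with two moves, one to a new entrance to each wheel.
\item A gate $v=\Max_i(x,y)$ is a position of player $i$ with moves $v\to x,y$.
\item A gate $v=\Split(x,y)$ is a position of player 3. It comes with two new positions $v'\in V_1$ and $v''\in V_2$, and the moves are
\[
v\to v',v'',T;\qquad v'\to v,x;\qquad v''\to v,y .
\]
\end{itemize}
The initial position is $z_R$, and $\mu_k$ is the move $(a_k,o')$.

Fix a representing $u$. Positive affine changes of the $u_i$ do not affect the equilibria, so we may assume that $u$ equals $w=\hat u$ on $B$. Let $\theta$ be the least value of $u_3$ on the terminals of $T$. Then $u_3<\theta$ on $E^-\cup\{c\}$, $u_3<0$ on $T$, and $u_3>1$ on $E^+$. For both wheels, the rectangle of Lemma~\ref{l:wheel} contains $[0,1]^2$.

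\subsection*{C.3 From an equilibrium to a point of $S$}

Let $s$ be a Markovian NE. By Lemmas~\ref{l:trap} and~\ref{l:local}, the trap is not reached.

\begin{claim}\label{cl:split}
If $v=\Split(x,y)$ is reached, then the four moves $(v,v')$, $(v',x)$, $(v,v'')$, $(v'',y)$ have positive probability. Moreover, $\phi_3(v)\ge\theta$, and $\phi$ satisfies the conditions of this gate.
\end{claim}

\begin{proof}
By Lemma~\ref{l:local}, $s$ is an NE from $v$. Player 3 can enter $T$ and select $t_2$ at $p_3$, which guarantees a terminal of $T$. Hence $\phi_3(v)\ge\theta>u_3(c)$, so the play from $v$ terminates with positive probability. Players 1 and 2 rank $c$ first, and therefore $\phi_i(v)<u_i(c)$ for $i=1,2$.

Put $\alpha=s(v,v')s(v',x)$ and $\beta=s(v,v'')s(v'',y)$, and recall that the move from $v$ to $T$ has probability 0. If $\beta=0$, player 1 can keep the play in $\{v,v',v''\}$ forever by selecting $(v',v)$. This would be an improvement, so $\beta>0$. The same argument for player 2 gives $\alpha>0$. By \eqref{e:harm},
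\[
\phi(v)=\lambda\phi(x)+(1-\lambda)\phi(y),\qquad \lambda=\frac{\alpha}{\alpha+\beta}\in(0,1).
\]
Lemma~\ref{l:local} at $v'$ gives $\phi_1(x)=\phi_1(v')\ge\phi_1(v)$, whence $\phi_1(x)\ge\phi_1(y)$. At $v''$ it gives $\phi_2(y)\ge\phi_2(x)$ in the same way. At $v$ it gives $\phi_3(v')=\phi_3(v'')=\phi_3(v)$. The vector $\phi(v')$ is a convex combination of $\phi(v)$ and $\phi(x)$ with positive weight on $\phi(x)$, so $\phi_3(x)=\phi_3(v)$. Likewise $\phi_3(y)=\phi_3(v)$. This proves \eqref{e:split}.
\end{proof}

\begin{claim}\label{cl:reach}
All the gates $g_1,\dots,g_R$ are reached.
\end{claim}

\begin{proof}
Apply Claim~\ref{cl:split} repeatedly, starting from $z_R$. It shows that all $z_k$, $y_k$, and $x_k$ are reached, and that $\phi_3(x_k)=\phi_3(y_k)\ge\theta$. Every play from $\ell_k$ has its outcome in $E^-\cup\{c\}$, so $\phi_3(\ell_k)<\theta$. Hence the move $(x_k,g_k)$ has positive probability.
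\end{proof}

At a reached gate $\Max_i(x,y)$, the function $\phi$ satisfies the conditions of the gate by \eqref{e:harm} and Lemma~\ref{l:local}. Together with Claims~\ref{cl:split} and~\ref{cl:reach}, this shows that $\phi$ is a solution for $w$ of the original circuit. By Lemma~\ref{l:circuit}(a) we have $\phi_1(o')=1$ and $\phi_1(o)=0$, so $\phi_1(a_k)=s(\mu_k)$, and
\[
(w,s(\mu_1),\dots,s(\mu_m))\in S .
\]
This is one inclusion in (iii). Claim~\ref{cl:split} also shows that every Markovian NE randomizes at the initial position. Since a pure NE would be a Markovian NE, (ii) follows.

\subsection*{C.4 From a point of $S$ to an equilibrium}

Let $(w,\pi)\in S$, and let $\Phi$ be the solution given by Lemma~\ref{l:circuit}(b).

\smallskip
\emph{The profile.} In both wheels use the probabilities of Lemma~\ref{l:wheel}. That lemma lets us give each entrance any prescribed pair $(\phi_1,\phi_2)\in[0,1]^2$. The third coordinate is then negative at an entrance to the low wheel and greater than 1 at an entrance to the high wheel. Consequently a free node can be given any payoff vector in $[0,1]^3$: prescribe its first two coordinates at both of its entrances, and mix them to obtain the third. In the trap select the terminal moves at $p_2,p_3,p_4$ and either move at $p_1$.

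Give every free node $v$ of the original circuit the vector $\Phi(v)$. At a gate $v=\Max_i(x,y)$ use weights that express $\Phi(v)$ as a convex combination of $\Phi(x)$ and $\Phi(y)$. At a gate $v=\Split(x,y)$ with weight $\lambda$ put
\begin{equation}\label{e:splitprofile}
s(v,v')=\lambda,\qquad s(v,v'')=1-\lambda,\qquad s(v',x)=s(v'',y)=1 .
\end{equation}
By induction, $\phi=\Phi$ on the original circuit. In particular $s(\mu_k)=\pi_k$.

It remains to treat the added nodes. Give $\ell_k$ the same first two coordinates as $g_k$. Since $\phi_3(\ell_k)<0\le\phi_3(g_k)$, we can mix at $x_k$ so that
\[
\phi(x_k)=(\phi_1(g_k),\phi_2(g_k),0).
\]
Put $\phi(f_k)=(1,0,0)$ and $\phi(z_0)=(\frac12,\frac12,0)$. The pair $(f_k,x_k)$ satisfies \eqref{e:split}.

Suppose inductively that $\phi(z_{k-1})=(\xi,\eta,0)$ with $\xi<1$ and $\eta>0$. At $y_k$ use \eqref{e:splitprofile} with $\lambda$ so close to 1 that $\phi_1(y_k)\ge\xi$ and $\phi_2(y_k)\le\eta$. Then the pair $(y_k,z_{k-1})$ satisfies \eqref{e:split}. At $z_k$ use \eqref{e:splitprofile} with $\lambda=1/2$. As $\phi(y_k)$ lies in the cube, the vector $\phi(z_k)$ again has first coordinate below 1, second coordinate above 0, and third coordinate 0. This completes the definition of $s$.

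\begin{claim}\label{cl:mono}
If $v\in V_i$ lies outside the trap and $(v,\bar v)$ is a move that does not enter the trap, then $\phi_i(\bar v)\le\phi_i(v)$. If $v$ has a move into the trap, then $v\in V_3$ and $\phi_3(v)\ge0$.
\end{claim}

\begin{proof}
In the wheels and entrances equality holds by Lemma~\ref{l:wheel}. At a free node and at $x_k$, both successors have the same first coordinate. At the other gates $\Max_i$ the inequality is part of the definition of a solution.

Let $v=\Split(x,y)$. Then \eqref{e:split} holds for $\phi$, and $\phi(v')=\phi(x)$, $\phi(v'')=\phi(y)$. Hence $\phi_3(v')=\phi_3(v'')=\phi_3(v)$, $\phi_1(v)\le\phi_1(v')$, and $\phi_2(v)\le\phi_2(v'')$. These are the required inequalities at $v$, $v'$, and $v''$. Finally, only split gates have moves into the trap, and their payoff vectors lie in the cube.
\end{proof}

\begin{claim}\label{cl:term}
If a single player deviates from $s$, the play still terminates almost surely.
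\end{claim}

\begin{proof}
The strongly connected components containing cycles are the cycles of the two wheels, the pair $\{p_3,p_4\}$, and the triples $\{v,v',v''\}$ of the split gates. It suffices to show that from every position of such a component the play leaves it with positive probability. In a wheel and in $\{p_3,p_4\}$, two different players leave the cycle with positive probability, and one of them does not deviate. In a triple, if player 3 deviates, both $v'$ and $v''$ still lead out. If player 1 deviates, the route $v,v'',y$ keeps positive probability, and $v'$ leads either out or to $v$. The case of player 2 is symmetric.
\end{proof}

Let player $i$ deviate, and let $\bar s$ be the resulting profile. Define $f=\phi_i(s,\cdot)$ outside the trap, and $f=0$ on all positions of the trap, including its terminals. If $i\ne3$, the trap is not entered under $\bar s$. If $i=3$, then $f\ge u_3$ on the terminals of the trap. In both cases Claims~\ref{cl:mono} and~\ref{cl:term}, together with \eqref{e:harm} at the positions of the other players, show that $f$ satisfies the hypotheses of Lemma~\ref{l:verify} for $\bar s$. Hence
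\[
\phi_i(\bar s,z_R)\le f(z_R)=\phi_i(s,z_R).
\]
So $s$ is a Markovian NE with $s(\mu_k)=\pi_k$ for all $k$. This is the other inclusion in (iii). \qed

\section*{Appendix D: Proof of Corollary~\ref{c:complexity}}

\emph{Membership.} We use the standard formula for stationary equilibria; compare \cite{UW11,HS20}. Consider the decision process of player $i$ from Appendix~A. Let $\mathbf r$ be its reward vector and $\mathbf P$ the transition matrix of $s$. The following facts are classical \cite[Sections 8.2 and 9.3]{Put94}. First, $\phi_i$ is the unique vector $g$ such that
\[
g=\mathbf Pg,\qquad g+h=\mathbf r+\mathbf Ph\qquad\text{for some vector }h .
\]
Second, $\psi_i$ is the least vector $g$ for which some $h$ satisfies these relations with $\ge$ in place of $=$. In the second system, the relations at each $v\in V_i$ are required for the transition row of every pure move from $v$.

Thus $s$ is a Markovian NE if and only if, for each $i$, the two systems have solutions whose vectors $g$ agree at $v_0$. This is an existential formula of polynomial size in the variables $u$ and $s$. In particular it defines a semialgebraic set. The statement that every representing $u$ admits a Markovian NE is therefore a $\forall\exists$ sentence of polynomial size.

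\medskip
\emph{Hardness.} It is $\forall\exists\RR$-complete to decide sentences
\begin{equation}\label{e:sentence}
\forall x\in\RR^N\ \exists y\in\RR^k:\quad F(x,y)=0,
\end{equation}
where $F$ is an integer polynomial of degree at most 4 \cite[Proposition 2.1]{SS22}. Take $B$ and $\rho$ from \eqref{e:read}. Substitute $x=\rho(w)$ and $y_j=(\eta_{2j-1}-\eta_{2j})/\eta_0$. As $\eta$ ranges over $(0,1)^{2k+1}$, the vector $y$ ranges over all of $\RR^k$. The expression $P=\Delta_0^4\eta_0^4F(x,y)$ is an integer polynomial in $(w,\eta)$ of degree at most 8, and it can be computed in polynomial time.

Define $S\subseteq U(B)$ by \eqref{e:P} with this $P$ and $m=0$. Starting from \eqref{e:P}, the construction of Appendix~C takes polynomial time, because the coefficients of $P$ are handled through their binary expansions. The resulting game has no pure NE. Every $w\in U(B)$ extends to a representing payoff function, so the game has a Markovian NE for all such functions if and only if $S=U(B)$. Since $\rho$ is onto, this is equivalent to \eqref{e:sentence}. \qed

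\end{document}
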